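\documentclass[letterpaper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inc}{\operatorname{inc}}

\title{Storage, bandwidth and cost in the rack model when repairs may depend on the failure history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rack model of distributed storage, a new node downloads cheap data from its own rack and expensive data from the other racks. The threshold functions published for this model assume that the amount sent by each helper is fixed in advance.

We allow these amounts to depend arbitrarily on all previous failures, under functional repair and with budgets imposed on each repair. For two racks of any sizes, we determine the threshold function over all such policies with the cheap and expensive traffic of the model of Gast\'on, Pujol and Villanueva. This also corrects their function. The result extends to any number of racks if the traffic from each rack is limited separately. For two equal racks, with all surviving nodes available and a price ratio of at least $3$, we determine the minimum repair cost over all policies. Finally, for three or more equal racks with unrestricted local traffic and a single limit on cross-rack traffic, we show that an explicit policy beats the known capacity of clustered storage for a range of high-rate parameters. For three large racks and $k=n-1$, the optimal saving of cross-rack traffic in this range tends to $10\%$.
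\end{abstract}

\section{Introduction}

A distributed storage system keeps a file in $n$ nodes so that any $k$ of them can recover it, and it replaces each failed node using data from surviving ones. In \cite{Di}, the tradeoff between the storage per node and the repair bandwidth was obtained from the mincuts of information flow graphs.

In \cite{GPV}, Gast\'on, Pujol and Villanueva placed the nodes in two racks. A new node downloads $\beta_e$ data units from each helper in the other rack, and $\beta_c=\tau\beta_e$ units from each helper in its own rack. Their main theorem is a threshold function, which gives the minimum storage in terms of $\beta_e$. In \cite{So}, Sohn et al.\ found the capacity for any number of equal racks when all surviving nodes help.

These results describe one particular way of spending the repair traffic. A system knows which nodes were repaired recently, and it may try to avoid downloading from them, because the smallest cuts consist of nodes that were repaired from one another. A threshold function for fixed downloads is therefore not automatically a limit for the system. We study all policies that choose the downloads from the failure history, and we prove three results.
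\begin{enumerate}
\item If the traffic from each rack is limited separately, no policy is better than equal downloads within each rack (Theorem \ref{th:main}). The number of racks, their sizes, their storage and their numbers of helpers are arbitrary, provided the bandwidths are symmetric and the local ones dominate. For two racks with all nodes available, the bandwidths are arbitrary too. Corollary \ref{co:thr} gives the threshold function.
\item For two equal racks with all nodes available, where expensive traffic costs at least three times as much as cheap traffic, we drop the separate limits. We find the minimum repair cost over all policies, for every amount of storage (Theorem \ref{th:cost}).
\item With three or more racks, the separate limits are essential. For certain high-rate systems with unrestricted local traffic, a policy that uses the history needs less cross-rack traffic than the capacity formula of \cite{So} allows (Theorem \ref{th:pool}).
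\end{enumerate}

Section \ref{sec:prev} recalls the earlier models. Section \ref{sec:model} defines the adaptive rack model and derives its threshold function and extremal points. Section \ref{sec:an} treats the repair cost and the comparison with \cite{So}. Section \ref{sec:con} concludes.

\section{Previous models}
\label{sec:prev}

\subsection{Basic model}

In \cite{Di}, \textit{Dimakis et al.} represent a storage node by two vertices $v_{in}$ and $v_{out}$, joined by an arc whose weight is the storage $\alpha$. A source $S$ is joined to the $n$ initial nodes by arcs of infinite weight. When a node fails, a \emph{newcomer} replaces it. The vertex $v_{in}$ of the newcomer receives an arc from the vertex $v_{out}$ of each of its $d$ helpers, weighted by the amount $\beta$ that the helper sends. A data collector $DC$ receives arcs of infinite weight from any $k$ current nodes.

No code can store a file of size $M$ if some cut between $S$ and a data collector has weight less than $M$. Conversely, if there is no such cut, network coding supports any prescribed finite number of functional repairs \cite{Di}. As in \cite{Di,GPV,So}, we take this mincut condition as the definition of storing a file. In the basic model it reads $\sum_{i=0}^{k-1}\min\{(d-i)\beta,\alpha\}\ge M$, for $k\le d$.

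\subsection{Rack models with fixed downloads}

In \cite{Ak}, \textit{Akhlaghi et al.} divided the helpers into cheap and expensive ones, with prices $C_c$ and $C_e$ per data unit. In \cite{GPV}, a helper is cheap when it shares the rack of the newcomer. The threshold function given there has the form $\alpha^*=(M-g(i)\beta_e)/(k-i)$ on consecutive intervals, where $g(i)$ is a partial sum of a list $L$ read from a particular sequence of $k$ failures. More racks are considered in \cite{GPV2}, and storage depending on the rack in \cite{Pe}. Capacity formulas are proved in \cite{So} for equal racks, and in \cite{Wa} for racks together with separate nodes.

In \cite{Er}, \textit{Ernvall et al.} expressed the capacity of a heterogeneous system as a minimum over sequences of $k$ failures. They also showed, by combining permuted copies of a system, that equal downloads are the best fixed choice in the basic model. That argument does not extend to our setting, since an average of permuted copies of a policy can still distinguish old nodes from young ones.

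In all these models, and in this paper, each helper sends its data directly to the newcomer. Combining data inside a rack before sending it leads to different models \cite{Ho,Pr}.

\subsection{Models that use the failure history}

In \cite{AW1,AW2}, \textit{Ahmad and Wang} let the set of helpers depend on the history, with equal downloads and without racks, and showed that this can improve the tradeoff. In \cite{EB}, \textit{Elishco and Barg} obtained gains from time-varying downloads in the model of \cite{Ak}, assuming random failures, unlimited storage and bandwidth constraints on average.

Averaging cuts over random failures is used in \cite[Lemma 3 and Remark 1]{EB}, and \textit{Luby} \cite{Lu} uses random failures to bound arbitrary repair algorithms. We borrow this idea. It is enough for a single rack, and we claim no novelty in that case. For several racks, the smallest cut needs certain old nodes of every rack to survive, and independent failures destroy them. Our main tool is a failure process that preserves these nodes without revealing which ones they are (type B in Proposition \ref{pr:phase}).

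\section{Adaptive rack model}
\label{sec:model}

There are $r$ racks. Rack $a$ has $n_a$ \emph{positions}, each occupied by a node that stores $\alpha_a$ data units. Let $n=\sum_a n_a$ and $1\le k<n$. One node fails at each step $t=1,2,\ldots$, and a newcomer is \emph{born} in its position. The newcomer and the node it replaces are different nodes. The initial nodes are given an arbitrary order of age.

Fix integers $1\le D_a\le n_a$. A newcomer in rack $a$ is offered $d_{ab}$ helpers from rack $b$, where $d_{aa}=D_a-1$ and $d_{ab}=D_b$ for $b\ne a$. The system must work whichever helpers are offered. If $D_a=n_a$ for all $a$, we say that \emph{all nodes are available}. The model of \cite{GPV} is the case $r=2$, $D_1=d_1+1$, $D_2=d_2$, as drawn in \cite[Figure 2]{GPV} and made explicit in \cite{GPV2}.

The \emph{history} $H_t$ lists the failed positions and the helpers of the first $t$ steps. A \emph{policy} is any function that assigns to each $H_t$ the amounts $w_t(v)\ge0$ sent by the helpers $v$ at step $t$. Zero amounts are allowed, so when all nodes are available a policy also chooses how many helpers to use, and which ones. The \emph{capacity} of a policy is the infimum of $\mathrm{mincut}(S,DC)$ over all histories and data collectors.

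Given numbers $\beta_{ab}\ge 0$, a policy \emph{respects the rack budgets} if every newcomer in rack $a$ downloads at most $d_{ab}\beta_{ab}$ units in total from rack $b$, for all $a$ and $b$. For two racks, these are simply limits on the cheap and on the expensive traffic of a repair. The \emph{uniform policy} downloads $\beta_{ab}$ units from each of these helpers. We consider two hypotheses:
\begin{itemize}
\item[(i)] $\beta_{ab}=\beta_{ba}$ and $2\beta_{ab}\le\beta_{aa}+\beta_{bb}$ for all $a,b$;
\item[(ii)] $r=2$ and all nodes are available.
\end{itemize}

We use two facts about cuts. First, let $T$ be a set of $k$ nodes present at the end of a history, and let $Q\subseteq T$ consist of newcomers. Following the terminology of \cite{GPV}, the \emph{income} $\inc(u)$ of $u\in Q$ is the amount that $u$ downloaded from nodes outside $T$. Put on the side of $DC$ the vertices $v_{out}$ of $T$ and the vertices $v_{in}$ of $Q$. This cut shows that the capacity is at most
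\begin{equation}
\label{eq:cut}
\sum_{u\in T\setminus Q}\alpha(u)+\sum_{u\in Q}\inc(u),
\end{equation}
where $\alpha(u)$ is the storage of $u$.

Second, given any cut of finite weight, call a node \emph{covered} if its vertex $v_{out}$ is on the side of $DC$. The \emph{charge} of a covered node is its storage if its vertex $v_{in}$ is on the side of $S$, as it is for every initial node. Otherwise, the charge is the amount that it downloaded from uncovered helpers. The weight of the cut is at least the sum of the charges.

A \emph{profile} consists of nonnegative integers $p_a,q_a,o_a,s_a$, $a=1,\ldots,r$, with
$$p_a+q_a+o_a=D_a,\qquad s_a\le n_a-D_a,\qquad \sum_a(p_a+q_a+s_a)=k.$$
Among $D_a$ nodes of rack $a$, it describes $p_a$ nodes counted by their storage, $q_a$ nodes counted by their income, and $o_a$ nodes omitted by the data collector. The data collector reads $s_a$ further nodes of the rack. Put $J_a=\sum_b\beta_{ab}o_b$ and
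\begin{equation}
\label{eq:phi}
\begin{split}
\Phi={}&\sum_a\Big(p_a\alpha_a+q_aJ_a+\binom{q_a}{2}\beta_{aa}+s_a\min\{\alpha_a,J_a\}\Big)\\
&+\sum_{a<b}q_aq_b\min\{\beta_{ab},\beta_{ba}\}.
\end{split}
\end{equation}
Let $\Phi^*$ be the minimum of $\Phi$ over all profiles. The next proposition is the standard argument of \cite{Di,Er} in this notation. We write $z^+=\max\{z,0\}$.

\begin{prop}
\label{pr:unif}
The uniform policy has capacity at least $\Phi^*$.
\end{prop}
\begin{proof}
Take a cut of finite weight. At least $k$ positions have held a covered node. Take the oldest covered node of each such position, and let $u_1,\ldots,u_k$ be the $k$ oldest of these, in order of birth. A covered helper of $u_t$ occupies the position of one of $u_1,\ldots,u_{t-1}$. Hence, if $u_t$ is a newcomer in rack $a$ and $m_b(t)$ of these earlier nodes are in rack $b$, then $u_t$ has at least $(d_{ab}-m_b(t))^+$ uncovered helpers in rack $b$.

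In each rack $a$, call \emph{main} the first $D_a$ of the nodes $u_t$, or all of them if there are fewer. Let $D_a-o_a$ be their number, and let $s_a$ be the number of the others. Let $p_a$ main nodes have $v_{in}$ on the side of $S$, and let $q_a$ have it on the side of $DC$. This defines a profile.

For a main node $u_t$, the number $(d_{ab}-m_b(t))^+$ equals $o_b$ plus the number of later main nodes in rack $b$. So each of the $q_a$ nodes has charge at least $J_a$, plus $\beta_{ab}$ for each later main node in rack $b$. For any other $u_t$ in rack $a$, we have $o_a=0$ and $(d_{ab}-m_b(t))^+\ge o_b$, so its charge is at least $\min\{\alpha_a,J_a\}$. The charges add up to at least $\Phi$.
\end{proof}

For the converse, we first choose a convenient profile. Call rack $a$ \emph{active} if $q_a>0$.

\begin{prop}
\label{pr:order}
Under (i) or (ii), there are a profile with $\Phi=\Phi^*$ and an order of its active racks such that:
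\begin{enumerate}
\item $\beta_{ab}\le\beta_{ba}$ whenever $a$ precedes $b$;
\item if an active rack $a$ has $o_a>0$, then either it is the first one, or it is the last one and $s_b=0$ for all $b$.
\end{enumerate}
\end{prop}
\begin{proof}
Under (ii), all $s_b$ vanish and there are at most two active racks, so it suffices to order them as in 1).

Under (i), condition 1) always holds. Call a rack \emph{mixed} if $q_ao_a>0$, and take a minimizing profile with the fewest mixed racks. Suppose that two racks $a\ne b$ are mixed. Replace $(q_a,o_a,q_b,o_b)$ by $(q_a+z,o_a-z,q_b-z,o_b+z)$. This gives a profile for every integer $z$ from $-\min\{q_a,o_b\}$ to $\min\{o_a,q_b\}$.

The terms of (\ref{eq:phi}) that involve the numbers $s_1,\ldots,s_r$ are concave in $z$. The rest is a polynomial of degree at most two, whose coefficient of $z^2$ is $\beta_{ab}-(\beta_{aa}+\beta_{bb})/2\le0$. So one of the two endpoints also minimizes $\Phi$, and it has fewer mixed racks, a contradiction. There is therefore at most one mixed rack, and we put it first.
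\end{proof}

Next we describe the failures inside one rack. Fix a set of $m$ positions, called the \emph{core}, and integers $p,o\ge0$ and $q\ge1$ with $p+q+o=m$. A \emph{phase} is a random, almost surely finite, sequence of failures in the core. At its end, $p+q$ of the nodes then in the core are \emph{selected}. At most $q$ selected nodes, all born during the phase, are \emph{marked}. The outcome is \emph{regular} if the marked nodes are exactly the $q$ youngest selected nodes.

\begin{prop}
\label{pr:phase}
For each $\varepsilon\in(0,1)$ there are a phase of type A and, if $p\ge1$, a phase of type B, with the following properties.
\begin{enumerate}
\item The distribution is invariant under permutations of the core. The outcome is regular with probability tending to $1$ as $\varepsilon\to0$.
\item Condition on the failures up to the birth of a node $u$, and on the event that $u$ will be marked. Then, for any two other nodes in the core at that moment, the probabilities of being selected differ by at most $\eta(\varepsilon)$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.
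\item In type A, the set of selected positions is uniformly distributed and independent of the failures. In type B, the selected nodes that are not marked were born before the phase.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Type A.} At each step, stop with probability $\varepsilon$, and otherwise let a uniformly random position fail. Independently, choose $p+q$ positions uniformly and select their final nodes. Mark the $q$ youngest selected nodes born in the phase, or all those born in it if there are fewer.

The outcome is regular if every position fails, so 1) holds, and 3) is clear. A node $u$ is marked exactly when its position is chosen, does not fail again, and fewer than $q$ chosen positions fail later. Another current node is selected exactly when its position is chosen and does not fail later. These events involve only the chosen set and the future failures. By symmetry, 2) holds with $\eta=0$.

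\emph{Type B.} If $q=1$, let one uniformly random position fail, select and mark the newcomer, and select $p$ other nodes uniformly. All properties are clear.

Now let $q\ge2$. For $q\le j\le m-p$, put
$$\sigma(j)=\frac{p(j-1)}{(q-1)(m-j)}.$$
We have $\sigma(q)\le1\le\sigma(m-p)$. Let $\ell$ be the largest $j$ with $\sigma(j)\le1$. We claim that $\sigma(\ell)\ge1/2$. This is clear if $\ell=m-p$. Otherwise $\sigma(\ell+1)>1$, so $p\ell\ge(q-1)(m-\ell-1)+1$ by integrality. Since $q-2\le p(\ell-2)$, we get
$$(q-1)(m-\ell)\le p\ell+q-2\le2p(\ell-1),$$
which is the claim.

Put $\lambda_j=m-j-2+\varepsilon$ for $1\le j<\ell$. These numbers are positive because $\ell\le m-1$. By the claim, $\sigma'=\sigma(\ell)+\varepsilon(1-\sigma(\ell))$ lies in $(1/2,1]$. So there is $\lambda_\ell\in(0,\infty]$ with $(\lambda_\ell+1)/(\lambda_\ell+2)=\sigma'$. If $\lambda_\ell=\infty$, the fractions that contain it are read as limits.

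Call a position \emph{touched} once it has failed in the phase. Start with the failure of a uniformly random position. While exactly $j$ positions are touched, each of them is the next to fail with probability $1/(j+\lambda_j)$. With the remaining probability $\lambda_j/(j+\lambda_j)$, a uniformly random untouched position fails if $j<\ell$, and the phase ends if $j=\ell$. At the end, choose uniformly and independently $q$ touched positions and $p$ untouched ones. Select their nodes, and mark those in touched positions. The outcome is always regular, and 1) and 3) hold.

To prove 2), suppose that $j$ positions are touched just after the birth of $u$. Exactly $p$ of the $m-j$ nodes in untouched positions will be selected. By symmetry, each of them has conditional probability $p/(m-j)$.

The probability that $s$ given touched positions never fail again is $\prod_{i=j}^{\ell}\lambda_i/(\lambda_i+s)$. Use this for $s=1$ and $s=2$. Given that $u$ will be marked, the current node in another touched position is selected with probability
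$$\frac{q-1}{\ell-1}\prod_{i=j}^{\ell}\frac{\lambda_i+1}{\lambda_i+2}
=\frac{q-1}{\ell-1}\cdot\frac{m-\ell+\varepsilon}{m-j+\varepsilon}\cdot\sigma'.$$
As $\varepsilon\to0$, this also tends to $p/(m-j)$. There are finitely many values of $j$, so 2) follows.
\end{proof}

\begin{theo}
\label{th:main}
Under (i) or (ii), every policy that respects the rack budgets has capacity at most $\Phi^*$. The uniform policy has capacity exactly $\Phi^*$.
\end{theo}
\begin{proof}
By Proposition \ref{pr:unif}, only the upper bound remains. Take the profile and the order of Proposition \ref{pr:order}, and fix a core of $D_a$ positions in each rack $a$. A newcomer in a core is always offered all the other nodes of the cores as helpers. We build a random history in three steps, with independent randomness in different racks.
\begin{itemize}
\item In each inactive rack $a$, select $p_a$ nodes of the core uniformly.
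\item In each active rack $a$, in the given order, run a phase with parameters $(p_a,q_a,o_a)$. Use type A if the rack is the first one or if $p_a=0$, and type B otherwise.
\item Finally, in each rack $a$, let $s_a$ fixed positions outside the core fail once. Their helpers are the nodes of the other cores and the nodes in $D_a-1$ fixed positions of their own core. Select these newcomers, and mark them if $J_a<\alpha_a$.
\end{itemize}
Let $T$ be the set of the $k$ selected nodes, and let $Q$ be the set of marked nodes. Let $\eta$ be the largest of the bounds $\eta(\varepsilon)$ of the phases used, or $0$ if there are none.

Let $E_t$ be the event that step $t$ takes place and its newcomer is marked. Fix a history $H_t$ with $\Pr(H_t,E_t)>0$, whose last newcomer is in rack $a$. For each helper $v$ of this newcomer, put $\pi(v)=\Pr(v\notin T\mid H_t,E_t)$. We claim that $\pi$ varies by at most $\eta$ on the helpers from any rack $b$.

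If the phase of rack $b$ is running, this is Proposition \ref{pr:phase}(2). If rack $b$ is inactive or its phase has not started, its random choices are symmetric and independent of $H_t$ and $E_t$, so $\pi$ is constant. If its phase is over and $o_b=0$, then $\pi=0$. If its phase is over and $o_b>0$, then $b$ is the first rack by Proposition \ref{pr:order}(2), since a failure follows its phase. Its selected positions are then uniform and independent of $H_t$ and $E_t$, so $\pi$ is again constant. This proves the claim.

The amounts $w_t(v)$ are determined by $H_t$. Summing over the $d_{ab}$ helpers from rack $b$, the claim and the budget give
$$\sum_v w_t(v)\pi(v)\le\sum_v\beta_{ab}\,(\pi(v)+\eta).$$
Multiply by $\Pr(H_t,E_t)$, and sum over $b$, $H_t$ and $t$. Since $\sum_t\Pr(E_t)=\E|Q|\le k$, we obtain
\begin{equation}
\label{eq:fair}
\E\sum_{u\in Q}\inc(u)\le\E\sum_{u\in Q}\inc_0(u)+k\eta\max_a\sum_bd_{ab}\beta_{ab},
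\end{equation}
where $\inc_0$ is the income under the uniform policy for the same history and the same $T$.

Suppose that all phases are regular, and let $u$ be a marked node in the core of rack $a$. Its helpers outside $T$ are:
\begin{itemize}
\item $o_b$ nodes in each rack $b$;
\item one more node for each marked node in its own core that is younger than $u$;
\item $q_b$ more nodes in each later active rack $b$.
\end{itemize}
The last count holds because the $p_b$ selected and unmarked nodes in the core of a later rack were born before its phase. A selected node outside the core of rack $a$ contributes at most $\min\{\alpha_a,J_a\}$ to (\ref{eq:cut}). By Proposition \ref{pr:order}(1), the value of (\ref{eq:cut}) for the uniform policy is thus at most $\Phi^*$.

On the other outcomes, whose probability tends to $0$, this value is bounded independently of $\varepsilon$. By (\ref{eq:fair}), the expectation of (\ref{eq:cut}) for the given policy exceeds $\Phi^*$ by at most a quantity that tends to $0$ with $\varepsilon$. The capacity is at most this expectation.
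\end{proof}

Now take $\alpha_a=\alpha$, $\beta_{aa}=\tau\beta_e$ with $\tau\ge1$, and $\beta_{ab}=\beta_e$ for $a\ne b$, as in \cite{GPV}. For a profile, write $o=\sum_ao_a$ and $q=\sum_aq_a$. For $i=0,\ldots,k$, let $\Lambda_i$ be the minimum of
$$io+\binom q2+(\tau-1)\sum_a\Big((q_a+z_a)o_a+\binom{q_a}2\Big)$$
over all profiles and integers $0\le z_a\le s_a$ with $q+\sum_az_a=i$.

\begin{coro}
\label{co:thr}
Some policy that respects these rack budgets stores a file of size $M$ if and only if $\Lambda_k\beta_e\ge M$ and $\alpha\ge\alpha^*(\beta_e)$, where the threshold function is
\begin{equation}
\label{eq:thr}
\alpha^*(\beta_e)=\max_{0\le i<k}\frac{M-\Lambda_i\beta_e}{k-i}.
\end{equation}
\end{coro}
\begin{proof}
Hypothesis (i) holds. Write $s_a\min\{\alpha,J_a\}$ as the minimum of $(s_a-z_a)\alpha+z_aJ_a$ over $0\le z_a\le s_a$. Then $\Phi^*=\min_{0\le i\le k}((k-i)\alpha+\Lambda_i\beta_e)$, and Theorem \ref{th:main} applies.
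\end{proof}

Consider the example of \cite{GPV}, with $k=4$, $n_1=n_2=3$, $d_1=1$, $d_2=3$ and $\tau=2$. Here $(D_1,D_2)=(2,3)$ and $(\Lambda_0,\ldots,\Lambda_4)=(0,1,4,8,14)$, so
$$\alpha^*(\beta_e)=\max\Big\{\frac M4,\ \frac{M-\beta_e}3,\ \frac{M-4\beta_e}2,\ M-8\beta_e\Big\},\qquad\beta_e\ge\frac M{14}.$$
This corresponds to the list $L=[1,3,4,6]$, whereas \cite{GPV} obtains $L=[2,3,4,5]$ and admits the point $\alpha=M/4$, $\beta_e=M/8$. A single failure in the first rack excludes that point. A data collector that reads the newcomer, its local helper and two of its three remote helpers has a cut of weight $3\alpha+\beta_e=7M/8$.

\subsection*{MSR and MBR points}

Assume that $\Lambda_1,\ldots,\Lambda_k$ are positive. Over all policies that respect the rack budgets, the minimum storage regenerating (MSR) point is
$$\alpha=\frac Mk,\qquad\beta_e=\frac Mk\max_{1\le i\le k}\frac i{\Lambda_i},$$
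and the minimum bandwidth regenerating (MBR) point is
$$\beta_e=\frac M{\Lambda_k},\qquad\alpha=\frac M{\Lambda_k}\max_{0\le i<k}\frac{\Lambda_k-\Lambda_i}{k-i}.$$

\section{Analysis}
\label{sec:an}

We now remove the rack budgets in two ways and compare the results with \cite{GPV} and \cite{So}. Throughout this section, every rack has $m\ge2$ nodes, every node stores $\alpha$ units, all nodes are available, and $\rho=n-k$.

\subsection{Repair cost for two racks}

Let $r=2$. A repair costs $C_c$ per unit downloaded inside the rack and $C_e$ per unit downloaded from the other rack. The \emph{repair cost} of a policy is the supremum of the costs of its repairs. The policy is otherwise free, so it may also move traffic between the racks according to the history. Put
$$c_1=(m-1)C_c,\qquad c_2=mC_e,\qquad h=(m-k)^+.$$
For $q=1,\ldots,k$, put $M_q=M-(k-q)\alpha$ and
$$A_q=qh+\sum_{i=0}^{q-1}\min\Big\{i,\Big\lfloor\frac{i+\rho}2\Big\rfloor\Big\},\qquad B_q=q\rho+\binom q2-A_q.$$

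\begin{theo}
\label{th:cost}
Consider two racks of $m\ge2$ nodes, with all nodes available. Let $C_e\ge3C_c>0$ and $0<M\le k\alpha$. The minimum repair cost over all policies that store a file of size $M$ is
\begin{equation}
\label{eq:lp}
C^*=\min\{c_1x+c_2y:\ x\ge y\ge0,\ A_qx+B_qy\ge M_q\text{ for }1\le q\le k\}.
\end{equation}
It is attained by the uniform policy with $(\beta_c,\beta_e)=(x,y)$, for any optimal $(x,y)$.
\end{theo}
\begin{proof}
If $q\le\rho+1$, then $A_q=qh+\binom q2$ and $B_q=q(\rho-h)$. If $q\ge\rho+2$, then $k>m$, so $h=0$ and
\begin{equation}
\label{eq:A}
A_q=\binom{\lceil(q+\rho)/2\rceil}2+\binom{\lfloor(q+\rho)/2\rfloor}2-\binom\rho2.
\end{equation}
When $k\ge\rho+2$, we also have $B_q\le2A_q$ for all $q\ge\rho+1$. Indeed, equality holds at $q=\rho+1$, and from there on $A_{q+1}-A_q=\lfloor(q+\rho)/2\rfloor\ge1$ and $B_{q+1}-B_q=\lceil(q+\rho)/2\rceil$.

\emph{Achievability.} For the uniform policy, a profile with $q_1+q_2=q$ has $o_1+o_2=\rho$ and
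$$\Phi=(k-q)\alpha+\Big(q\rho+\binom q2\Big)y+(x-y)W,\qquad W=\sum_{a=1}^2\Big(q_ao_a+\binom{q_a}2\Big).$$
If $q=0$, then $\Phi=k\alpha\ge M$. By Proposition \ref{pr:unif}, it suffices to prove $W\ge A_q$ for $q\ge1$.

For $q\ge\rho+2$, this follows from (\ref{eq:A}) and convexity, because $W=\sum_a\binom{q_a+o_a}2-\sum_a\binom{o_a}2$. For $q\le\rho+1$, we need $q_1o_1+q_2o_2\ge q_1q_2+qh$. If $k\le m$, this follows from $o_1\ge h+q_2$ and $o_2\ge h$. If $k>m$, it is trivial when $q_1q_2=0$. Otherwise $q_1,q_2\le\rho$, so $q_1o_1+q_2o_2\ge\rho\min\{q_1,q_2\}\ge q_1q_2$.

\emph{A bound for every policy.} Suppose that a policy stores the file with repair cost $C$. Let $F$ be either the first rack or the union of both racks. At each step, stop with probability $\varepsilon$, and otherwise let a uniformly random position of $F$ fail.

Independently, draw integers $o_a,q_a\ge0$ with $o_1+o_2=\rho$, $q_a+o_a\le m$ and $q=q_1+q_2\ge1$. If $F$ is the first rack, we require $q_2=0$. Otherwise, we require their distribution to be invariant under exchanging the racks. In rack $a$, put into $T$ the final nodes of $m-o_a$ uniformly chosen positions. Mark the $q_a$ youngest newcomers among them, or all the newcomers if there are fewer, and let $Q$ be the set of marked nodes.

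Given $H_t$, consider the probability that the newcomer of step $t$ is marked and a given helper is outside $T$. This event involves only the future failures and the independent choices. Hence its probability has one value $\pi_1$ for all local helpers and one value $\pi_2$ for all remote helpers, whatever $t$ and $H_t$ are.

Let $\nu$ be the expected number of failures. The expected numbers of local and of remote pairs formed by a marked node and one of its helpers outside $T$ are $\nu(m-1)\pi_1$ and $\nu m\pi_2$. The expected total income is at most $\nu C\max\{\pi_1/C_c,\pi_2/C_e\}$. As $\varepsilon\to0$, all positions of $F$ fail with probability tending to $1$, and in that case their order of age is uniform. Let $N_1$ and $N_2$ be the limits of the two expected numbers of pairs. Then (\ref{eq:cut}) gives
\begin{equation}
\label{eq:price}
\E M_q\le C\max\{N_1/c_1,\ N_2/c_2\}.
\end{equation}

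If $F$ is the first rack, then $N_1=\E[qo_1+\binom q2]$ and $N_2=\E[qo_2]$. For $q\le\min\{k,\rho+1\}$, the following two choices are admissible, and they have the same sum $N_1+N_2$.
\begin{itemize}
\item[(a)] With $o_1=h$, we get $(N_1,N_2)=(A_q,B_q)$.
\item[(b)] With $o_1=\min\{\rho,m-q\}$, we get $N_1/c_1\ge N_2/c_2$. Indeed, either $N_2=0$, or $N_1=q(2m-q-1)/2\ge q(m-1)/2$ and $N_2\le qm$.
\end{itemize}
For larger $q$ we have the following.
\begin{itemize}
\item[(c)] If $\rho+2\le q\le k$, there is a choice with $N_1=A_q$ and $N_2\le3A_q$. In particular, $N_2/c_2\le A_q/c_1$.
\end{itemize}
To prove (c), let $F$ be both racks. Put $q'=\lceil(q+\rho)/2\rceil$ and $q''=q-q'$, so that $\rho+1\le q'\le m$ and $1\le q''\le m-\rho$. Give a uniformly chosen rack the values $(o_a,q_a)=(0,q')$, and the other one $(\rho,q'')$. By (\ref{eq:A}),
$$N_1=\binom{q'}2+q''\rho+\binom{q''}2=A_q.$$
A remote helper of a marked node $u$ is outside $T$ when its position is not chosen, or when the final node of its position is younger than $u$. If two sets of sizes $g$ and $g'$ are put in uniformly random order, the $j$-th element of the first set is preceded on average by $jg'/(g+1)$ elements of the second. Therefore
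\begin{align*}
N_2&=q'\rho+\binom{q'+1}2\frac{m-\rho}{m+1}+\binom{q''+1}2\frac m{m-\rho+1}\\
&\le q'\rho+\frac{q'(q'+1)}2+\frac{q''(q''+\rho)}2,
\end{align*}
where we used $q''+1\le m-\rho+1$. It follows that
$$3A_q-N_2\ge q'(q'-\rho-2)+q''\Big(q''+\frac{5\rho-3}2\Big).$$
The right side is nonnegative if $q'\ge\rho+2$, and it is at least $3(\rho-1)/2\ge0$ if $q'=\rho+1$. This proves (c).

\emph{Optimality.} Let $(x,y)$ be optimal in (\ref{eq:lp}), and apply linear programming duality in the nonnegative variables $x-y$ and $y$. There are $\mu_q\ge0$, positive only for tight constraints, such that $\bar A=\sum_q\mu_qA_q$ and $\bar B=\sum_q\mu_qB_q$ satisfy
$$\sum_q\mu_qM_q=C^*,\qquad\bar A\le c_1,\qquad\bar A+\bar B\le c_1+c_2.$$
The first inequality is an equality if $x>y$, and the second one if $y>0$.

Suppose that $y>0$. Then $\bar A/c_1\le1\le\bar B/c_2$, so $\bar B>3\bar A$. The nonnegative function $q\mapsto A_qx+B_qy-M_q$ is strictly convex, so the tight indices are at most two, and consecutive. If one of them were at least $\rho+2$, all of them would satisfy $B_q\le2A_q$, a contradiction. Thus $\mu_q>0$ implies $q\le\rho+1$.

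Put $\mu=\sum_q\mu_q$, and draw $q$ with probability $\mu_q/\mu$. Choice (a) gives $N_1/c_1\le N_2/c_2$, and choice (b) gives the reverse inequality. Both give $N_1+N_2=(c_1+c_2)/\mu$. A suitable random mixture of them has $N_1/c_1=N_2/c_2=1/\mu$, and (\ref{eq:price}) yields $C^*\le C$.

Suppose now that $y=0$. Then $x>0$ because $M>0$, so $\bar A=c_1$ and $\bar B\le c_2$. Hence some tight index $q$ has $B_q/c_2\le A_q/c_1$. For this index, $A_q>0$ and $M_q=A_qx$. Use (a) if $q\le\rho+1$, and (c) otherwise. Then (\ref{eq:price}) gives $A_qx\le CA_q/c_1$, that is, $C^*=c_1x\le C$.
\end{proof}

For example, take $m=6$, $k=10$, $C_c=1$ and $C_e=10$, values that appear in the plots of \cite{GPV}. Let $M/10\le\alpha\le M/9$ and $\Delta=10\alpha-M$. The first two constraints are $2y\ge\alpha-\Delta$ and $x+4y\ge2\alpha-\Delta$. The optimum is $y=(\alpha-\Delta)/2$ and $x=\max\{y,\Delta\}$, so
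$$C^*=\max\Big\{\frac{65}2(\alpha-\Delta),\ 30\alpha-25\Delta\Big\}.$$
The best ratio $\tau=x/y$ grows from $1$ to $\infty$ along this interval. At $\alpha=M/10$, a uniform policy with ratio $\tau\ge1$ costs at least $(5\tau+60)M/20$. Thus the repair cost does not always decrease with $\tau$, contrary to \cite[Section IV]{GPV}.

\subsection{Three or more racks}

Let $r\ge3$ and $1\le\rho\le m$. Local traffic is now unrestricted, so we let every local helper send its $\alpha$ units. Each repair may download at most $\gamma$ units from all the other racks together. Consider file sizes
\begin{equation}
\label{eq:V}
M=(k-r+1)\alpha+V,\qquad0<V\le\alpha.
\end{equation}
For these sizes, the capacity formula in \cite[Theorem 1]{So} requires the cross-rack traffic
$$\gamma_0=\frac{2mV}{r+2\rho-2}.$$

\begin{theo}
\label{th:pool}
Consider $r\ge3$ racks of $m\ge2$ nodes, with all nodes available, unrestricted local traffic, $1\le\rho\le m$, and $M$ as in (\ref{eq:V}).
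\begin{enumerate}
\item A policy that stores the file needs $\gamma\ge\gamma_0$ if its amounts depend only on the failed position, or if it downloads at most $\gamma/(r-1)$ from each remote rack.
\item For every integer $1\le\ell\le r-1$ for which the denominator below is positive, an explicit policy stores the file with
$$\gamma=\frac{2(r-1)m-\ell(m-1)}{(r-1)(r+\rho-1)-\ell(3\ell-1)/2}\,V.$$
\item If $r=3$ and $\rho=1$, every policy that stores the file needs $\gamma\ge3mV/5$.
\end{enumerate}
\end{theo}
\begin{proof}
1) Choose a rack and $\rho$ of its positions uniformly. Let one uniformly random position of each other rack fail, in random order. Let $T$ consist of the final nodes outside the $\rho$ chosen positions, and let $Q$ consist of the $r-1$ newcomers. The incomes come from $(r-1)\rho+\binom{r-1}2$ arcs, all between different racks. Every ordered pair of positions in different racks is equally likely to occur among them. If the amounts depend only on the failed position, (\ref{eq:cut}) therefore gives
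$$V\le\Big((r-1)\rho+\binom{r-1}2\Big)\frac\gamma{(r-1)m},$$
which is $\gamma\ge\gamma_0$.

For the second kind of policy, apply Theorem \ref{th:main} with $\beta_{ab}=\gamma/((r-1)m)$ for $a\ne b$ and with large $\beta_{aa}$. The profile with $(p_a,q_a,o_a)=(m-1,1,0)$ in $r-1$ racks and $(m-\rho,0,\rho)$ in the last one gives the same inequality.

2) Let $\delta$ be $V$ divided by the denominator in the statement. At each repair, order the remote racks by the age of their youngest nodes, youngest first, and call the first $\ell$ racks \emph{recent}. In a recent rack, the youngest node sends $2\delta$ and every other node sends $\delta$. All the other remote nodes send $2\delta$. The cross-rack traffic is the stated one.

Suppose that some cut has weight less than $M$. Call a covered node \emph{heavy} if its charge is at least $\alpha$, and \emph{light} otherwise. By (\ref{eq:V}), there are at most $k-r+1$ heavy nodes. A light node is a newcomer whose $m-1$ local helpers are all covered. So, in a rack that has light nodes, the local helpers of the oldest one are $m-1$ heavy nodes in distinct positions. In any other rack, all the nodes read by the data collector are heavy. It follows that at least $r-1$ racks have light nodes.

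Number the racks in the order of birth of their oldest light nodes, placing last a rack without any. Let $u_1,\ldots,u_{r-1}$ be the oldest light nodes of the first $r-1$ racks. Each of these racks has heavy nodes in $m-1$ positions. Rack $r$ has heavy nodes in $m-\rho$ positions, either by the same argument or because the data collector reads at least that many of its nodes. These are already $k-r+1$ heavy nodes, so there are no others. Thus no position holds two heavy nodes, and rack $b$ has exactly $z_b$ positions that never hold one, where $z_b=1$ for $b<r$ and $z_r=\rho$.

Let $i<b$. Every covered node of rack $b$ born before $u_i$ is heavy. So the helpers of $u_i$ in those $z_b$ positions are uncovered. Let $X_{ib}$ be the number of its other uncovered helpers in rack $b$. Call the pair $(i,b)$ \emph{bad} if no uncovered helper of $u_i$ in rack $b$ sends $2\delta$, and let $Y$ be the number of bad pairs. The charges of $u_1,\ldots,u_{r-1}$ add up to at least
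\begin{equation}
\label{eq:light}
\delta\Big(\sum_{i<b}(z_b+1+X_{ib})-Y\Big)=\delta\Big((r-1)(r+\rho-1)+\sum_{i<b}X_{ib}-Y\Big).
\end{equation}

If $(i,b)$ is bad, then at the birth of $u_i$ rack $b$ is recent and its youngest node $v$ is covered, hence heavy. Call $v$ the \emph{witness} of the pair. Let $j<i$ be the number of nodes among $u_1,\ldots,u_{r-1}$ that are older than $v$.

When $u_1,\ldots,u_j$ were born, the position of $v$ held nodes other than $v$. These are not heavy, so they are uncovered. Hence $v$ contributes one unit to each of $X_{1b},\ldots,X_{jb}$. Different witnesses contribute different units, since they have different positions.

Moreover, at the birth of $u_i$, the racks $j+1,\ldots,i-1$ all have nodes younger than $v$. Since rack $b$ is recent, $i\le j+\ell$. So $v$ is the witness of at most $\ell$ pairs. Sharing its $j$ units among them gives each such pair $(i,b)$ at least $j/\ell\ge(i-\ell)^+/\ell$. For each $i$ there are at most $\ell$ bad pairs $(i,b)$, and therefore
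$$Y-\sum_{i<b}X_{ib}\le\ell\sum_{i\ge1}\Big(1-\frac{(i-\ell)^+}\ell\Big)^+=\frac{\ell(3\ell-1)}2.$$
So (\ref{eq:light}) is at least $V$. Together with the heavy nodes, the cut has weight at least $M$, a contradiction.

3) For a set $P$ of positions, let $w_t(P)$ be the amount downloaded from them at step $t$. Let $R_a$ be the set of positions of rack $a$. Suppose that a history ends at step $t$ with a failure in rack $b$, and that the last failure in another rack $a$ occurs at step $s$. Let $z$ be a position of the third rack, and let $P$ consist of $z$ and the positions that fail after step $s$. Let $T$ omit only position $z$, and let $Q$ consist of the newcomers of steps $s$ and $t$. Then (\ref{eq:cut}) gives
\begin{equation}
\label{eq:three}
V\le w_s(P)+w_t(\{z\}).
\end{equation}

Fix any history that ends at step $s$ in rack $a$. Let a uniformly random position of rack $b$ fail at step $t=s+1$, and choose $z$ uniformly and independently. By (\ref{eq:three}), $mV\le\gamma+\E[\gamma-w_{s+1}(R_a)]$. So the expected download from the rack of the preceding failure satisfies
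\begin{equation}
\label{eq:prev}
\E\,w_{s+1}(R_a)\le2\gamma-mV.
\end{equation}

Now let independent uniformly random positions fail in racks $3,1,3,2$, in this order, and choose $z\in R_3$ uniformly and independently. By (\ref{eq:three}) with $s=2$ and $t=4$, and then by (\ref{eq:prev}),
$$mV\le\E[w_2(R_2)+2w_2(R_3)+w_4(R_3)]\le\gamma+2(2\gamma-mV).$$
This is $\gamma\ge3mV/5$.
\end{proof}

For $k=n-1$ and $\ell=1$, the policy has $\gamma<\gamma_0$ exactly when $(r-2)(m-1)>2$. For three racks and $k=n-1$, the optimal traffic lies between $3mV/5$ and $(3m+1)V/5$, while $\gamma_0=2mV/3$. Its ratio to $\gamma_0$ thus tends to $9/10$ as $m\to\infty$.

The gain does not vanish with many racks. Fix $m$ and $\rho$, and put $\theta=1-1/m$ and $\ell=\lfloor\theta r/6\rfloor$. Then
$$\lim_{r\to\infty}\frac\gamma{\gamma_0}=\frac{24-2\theta^2}{24-\theta^2}<1.$$

Finally, the repair cost of this policy is $(m-1)\alpha C_c+\gamma C_e$. When $\gamma<\gamma_0$ and $C_e/C_c$ is large, this is less than $\gamma_0C_e$. Hence the optimality of fixed downloads in Theorem \ref{th:cost} does not extend to three racks.

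\section{Conclusions}
\label{sec:con}

When the traffic from each rack is limited separately, and (i) or (ii) holds, the failure history cannot increase the capacity. In particular, (\ref{eq:thr}) is the threshold function of the two-rack model over all policies with the given cheap and expensive traffic. For two equal racks with all nodes available and $C_e\ge3C_c$, fixed downloads also minimize the repair cost, and (\ref{eq:lp}) gives the best choice of $\tau$.

With three or more racks that share one cross-rack budget, the history can give a strict gain. We have determined this gain only for three racks, $k=n-1$ and the file sizes (\ref{eq:V}), and only asymptotically in the rack size. The whole tradeoff under a shared budget remains open. So does the minimum repair cost for two unequal racks, or for $C_e<3C_c$.

\end{document}
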